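# Cascading Bandits with a Nearly Instance-Optimal Cost for List-Observing Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading bandits, an agent displays $K$ of $L$ items and observes the first click. Xie, Chen, Wang and Li (2025) introduced an attacker who sees the displayed list and may falsify the feedback in $C$ rounds. The best regret bound we know of against this attacker is $O(L\log T/\Delta+LC)$, and $LC$ is unavoidable for lists of length one. We show that longer lists can make the attack much less harmful, and we quantify by how much.

Let $Q$ be the probability that none of the best $K-1$ items attracts the user. Our first algorithm knows $C$ and pays $O((LQ+L/K)C)$ for corruption, which is tight for every value of $Q$ when $L\ge2K$. Our second algorithm knows only a cap $B\ge C$. If the $K$-th largest attraction probability is at most $1/2$, it pays $\tilde O((1+LQ)B+HC)$, where $H\le L/K$ is an explicit function of the instance. Lower bounds for each instance match this cost up to factors polylogarithmic in $L$ and an additive $\tilde O(B)$. Both algorithms keep the optimal coefficient of $\log T$.

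## 1 Introduction

A ranking system learns from clicks which items to display. In the cascade model, the user reads a list from the top and leaves after clicking the first attractive item. The resulting online problem, cascading bandits, admits logarithmic regret when the feedback is honest (Kveton et al., 2015; Combes et al., 2015).

Click fraud makes some of the feedback dishonest. Xie et al. (2025) model it by an attacker who observes the list and the user's attractions and then chooses what to report. For a known corruption level $C$, their bound is
$$O\Big(\sum_{e>K}\frac{KLC\log^2(LT/\delta)}{\Delta_e}\Big),$$
where $\Delta_e$ is the gap between item $e$ and the $K$-th best item. Ghaffari et al. (2025) improve this to $O(L\log T/\Delta+LC)$, where $\Delta$ is the smallest gap. The term $LC$ looks final, because it is necessary for $L$-armed bandits against such an attacker (Bogunovic et al., 2021; Wang et al., 2024).

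Lists change the picture. Every item must still be tested about $C$ times, but a test is cheap if $K-1$ good items follow the tested one. The difficulty is to find these good items while the attacker hides them.

In this paper, we determine the costs of both tasks. Testing costs $LQ$ per unit of corruption that the agent is prepared to tolerate. Searching costs $H$ per unit of corruption that actually occurs, where $H$ is the *hiding index* defined in Section 3. We propose two algorithms. *CascadeSKC* knows the corruption level and improves $LC$ by a factor of order $\min\{K,1/Q\}$. *CascadeSAC* knows only a cap on the level and adapts to both $C$ and $H$. With a cap of order $C$, its cost on some instances is $\tilde O(C)$. We prove lower bounds for both costs and show that a cap is necessary. The paper is theoretical and reports no experiments.

## 2 Related Works

### 2.1 Cascading Bandits

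Kveton et al. (2015) and Combes et al. (2015) introduced the problem. The latter identified the optimal coefficient of $\log T$ without corruption. They attained it by exploring in a single position with a KL index, and we borrow this design. Vial et al. (2022) obtained near-minimax bounds. Kaluguri and Karamchandani (2026) study stochastic observation noise.

### 2.2 Bandits Robust to Adversarial Corruptions

In the model of Lykouris et al. (2018), the adversary acts before seeing the action. Randomization then gives a cost additive in an unknown $C$ (Gupta et al., 2019; Zimmert and Seldin, 2021; Xu and Li, 2021), even with the exact Lai–Robbins constant (Jin and Zhou, 2027). These guarantees do not cover an attacker who sees the action.

Against the stronger attacker, Wang et al. (2024) show that a known budget costs $\Theta(LC)$ for $L$ arms. He et al. (2022) and Wang et al. (2024) show that an unknown budget rules out such guarantees. For cascading bandits, the closest works are Xie et al. (2025) and Ghaffari et al. (2025).

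We reuse three ideas from the wider literature: widening confidence bounds by the budget (Lykouris et al., 2018), discarding old samples to limit the influence of a corruption (Gupta et al., 2019), and repeatedly halving a pool of candidates (Even-Dar et al., 2006; Karnin et al., 2013).

## 3 Problem Setup

There are $L$ items and $K$ positions, with $2\le K<L$ and horizon $T\ge3$. For the analysis, we label the unknown attraction probabilities so that $w_1\ge\dots\ge w_L$. We assume $0<w_K<1$ and allow ties. Round $t$ proceeds as follows.

- The agent displays an ordered list $A_t$ of $K$ distinct items.
- Independent bits $R_t(i)\sim\mathrm{Bernoulli}(w_i)$ are drawn. The true feedback $Y_t$ is the first attractive position, or $\infty$ if there is none. We call a round with $Y_t=\infty$ a *miss*.
- The attacker sees the past, $A_t$ and $R_t$, and reports $\tilde Y_t$ to the agent. At most $C$ rounds have $\tilde Y_t\ne Y_t$.

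Positions up to $\min\{Y_t,K\}$ are *examined*. Reported misses and examinations are defined in the same way from $\tilde Y_t$. With $f(A,R)=1-\prod_{i\in A}(1-R(i))$, the regret is
$$R(T)=\sum_{t\le T}\big(f([K],R_t)-f(A_t,R_t)\big).$$
This is the model of Xie et al. (2025).

For a set $S$, write $w(S)=\sum_{i\in S}w_i$ and $\ell(S)=\prod_{i\in S}(1-w_i)$. The pseudo-regret of round $t$ is $r_t=\ell(A_t)-\ell([K])$. Define
$$Q=\ell([K-1]),\qquad \Delta_e=(w_K-w_e)_+,\qquad c^*=Q\sum_{e:\Delta_e>0}\frac{\Delta_e}{\mathrm{kl}(w_e,w_K)},$$
where $\mathrm{kl}$ is the Bernoulli divergence. The number $c^*$ is the optimal coefficient of Combes et al. (2015). Note that
$$KQw_K\le Kw_K(1-w_K)^{K-1}\le1.\tag{1}$$
Let $g$ be the minimum of $w_K$, $1-w_K$ and all positive differences $w_j-w_e$ with $j\le K<e$. If $w_{K+1}<w_K\le1/2$, then $g=\Delta_{K+1}$.

For a ranking $\sigma$, let $\sigma[k]$ be the set of its first $k$ items, and put
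$$\phi(\sigma)=\min_{1\le s\le K}\frac{\ell(\sigma[K-s])}{s}.$$
This measures the misses per observation when $s$ positions explore and $\sigma$ fills the rest. For a set $P$, let $\phi(P)$ be the value for its correct ordering, padded with items of attraction zero if necessary. The **hiding index** is
$$H=\max_{0\le j\le L}\frac{L\,\phi_j}{1+W_j},\qquad \phi_j=\phi([L]\setminus[j]),\qquad W_j=w([j]).$$
The numerator is the cost of scanning all items when the best $j$ are hidden. The denominator reflects the attacker's cost of hiding them during one scan. Always $H\le L/K$.

A pair $(j,e)$ is *inverted* in a ranking if $w_j\ge w_e$ but $e$ is ranked above $j$. The letter $c$ denotes universal constants, and $O_\epsilon$ hides only a factor polynomial in $1/\epsilon$.

## 4 Algorithms

Both algorithms first screen the items to find good companions, and then test the items one at a time. They take a cap $B\ge C$ and confidence levels $\delta,\delta_0\in(0,1)$, and set
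$$\beta=\log\frac K\delta+2\log\log\frac{KT}\delta+3,\qquad z=\log\frac{20L^2}{\delta_0},\qquad n_0=\big\lceil32B+2^{14}Kz\log(2L)\big\rceil.$$
Constants are not optimized.

### 4.1 The Survey and Probe Procedures

**Algorithm 1: Survey$(P,N,\sigma,\mathcal S)$.** The inputs are a pool $P$ and a reference ranking $\sigma$, each with at least $K$ items, an integer $N$, and a set $\mathcal S\subseteq[K]$.

1. Keep one thread for each $s\in\mathcal S$. A round of thread $s$ displays a uniformly random ordered sample of $s$ items of $P$, followed by the first $K-s$ items of $\sigma$ outside the sample.
2. Run the threads cyclically, moving to the next thread after each reported miss.
3. Stop once some thread has at least $4N$ reported examinations in its first $s$ positions.
4. Rank $P$ by the clicks reported in those positions of that thread.

Survey ranks by click counts rather than click rates. One corrupted round can change up to $K$ examination counts, but only two click counts.

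Let $d(x,y)=\mathrm{kl}(x,y)$ if $x<y$, and $d(x,y)=0$ otherwise. To *probe* item $i$ under a ranking is to display $i$ first, followed by the $K-1$ highest-ranked other items, and to record only whether a click on $i$ is reported. Let $N_i$ be the number of records of $i$, let $V_i$ be their sum, and let $\hat w_i$ be the mean of the last $\lceil N_i/2\rceil$ of them.

**Algorithm 2: Probe$(\sigma)$.**

1. Probe every item $n_0$ times under $\sigma$.
2. In each later round (the *main loop*):
   - Rank the items by $\hat w_i$. Call the first $K$ *leaders*, and let $\theta$ be the $K$-th largest $\hat w_i$.
   - Call $i$ *active* if it is a leader or $N_i\,d((V_i+B)/N_i,\theta)\le\beta$.
   - Probe an active item with the smallest $N_i$, under the current ranking.

### 4.2 The *CascadeSKC* Algorithm

When $C$ is known, a single survey with fully random lists suffices. Each of its misses yields $K$ observations.

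**Algorithm 3: Screening with known corruption (*CascadeSKC*).** Set $B=C$. Let $\sigma$ be the output of Survey$([L],Ln_0,\sigma_0,\{K\})$, where $\sigma_0$ is arbitrary. Run Probe$(\sigma)$.

### 4.3 The *CascadeSAC* Algorithm

The second algorithm uses the items found so far to lower the cost of further search. Halving concentrates observations on the survivors, so promoting decoys becomes expensive for the attacker.

**Algorithm 4: Screening with agnostic corruption (*CascadeSAC*).** Let $\mathcal S=\{1,2,4,\dots\}\cap[K]$, and start from an arbitrary ranking $\sigma$.

1. For each *level* $N=1,2,4,\dots$ with $N\le Ln_0$:
   - Set $P=[L]$ and $\pi=$ Survey$(P,N,\sigma,\mathcal S)$.
   - While $|P|\ge2K$, replace $P$ by $\pi[\lceil|P|/2\rceil]$ and set $\pi=$ Survey$(P,N,\sigma,\mathcal S)$.
   - Set $\sigma=\pi$.
2. Set $\sigma=$ Survey$([L],Ln_0,\sigma,\mathcal S)$ and run Probe$(\sigma)$.

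## 5 Theoretical Analysis

We state the results here and prove them in the Appendix. We say that an algorithm *has regret at most $U$* if both of the following hold.

- If $w_K>w_{K+1}$, then $R(T)\le U$ with probability at least $1-\delta-\delta_0$.
- If $\delta=1/T$ and $\delta_0=1/L$, then $\mathbb ER(T)\le U$.

Put $\Gamma=\frac Lg\log^2\frac L{g\delta_0}$. Under the second tuning, $\beta=(1+o(1))\log T$, and $z$ and $\Gamma$ do not depend on $T$, $B$ or $C$.

### 5.1 Regret Analysis of CascadeSKC

The first lemma bounds the error and the cost of a survey.

**Lemma 1.** *A survey has at most $|\mathcal S|(4N/\max\mathcal S+2)$ reported misses. Moreover, let $\gamma\in(0,1]$, $x\ge1$ and $N\ge K(C+x)$. Given the past, the following hold with probability at least $1-4L^2\mathrm e^{-x}$.*

*(a) Any $m$ disjoint inverted pairs of the output satisfy*
$$\sum(w_j-w_e)\le2\gamma\sum w_j+\frac{4|P|}N\Big(C+\frac{mx}\gamma\Big).$$

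*(b) For each $s\in\mathcal S$, the number of true misses in the survey is at most*
$$c\,|\mathcal S|\Big(N\log L\cdot\frac{\ell(\sigma[K-s])+1/L}s+C+x\Big).$$

Let $\gamma_0=1/(8\log(2L))$. Call a ranking $\sigma$ of $[L]$ *accurate* if every family of disjoint inverted pairs with $j\le K$ and $e\in\sigma[K]$ satisfies
$$\sum(w_j-w_e)\le\gamma_0\sum w_j+1/8.$$
Let $\rho=Q+1/L$ if $w_K\le1/2$, and $\rho=Q+1/K$ otherwise.

**Lemma 2.** *If $\sigma$ is accurate and $S=\sigma[K-1]$, then $\ell(S)\le c\rho$. Also, $\ell(S\setminus\{e\})\le c\rho$ for all $e\in S\setminus[K-1]$.*

**Lemma 3.** *Let $C\le B$ and $\epsilon\in(0,1]$. There is a random variable $Z\ge2$, with $\Pr(Z>x)\le14L\mathrm e^{-x}$ for $x\ge2$, such that with probability at least $1-\delta$ the main loop satisfies*
$$\sum_tr_t\le(1+\epsilon)c^*\beta+O_\epsilon\Big(\bar\rho L\Big(B+\frac{Kw_K}g\Big(Z+\log\frac1g\Big)^2\Big)\Big).$$
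*Here $\bar\rho=\rho$ if $Z\le z$, and $\bar\rho=1$ otherwise.*

These lemmas give the bound for a known corruption level.

**Theorem 4.** *For every $\epsilon\in(0,1]$, CascadeSKC has regret at most*
$$(1+\epsilon)c^*\beta+O_\epsilon\Big(\Big(LQ+\frac LK\Big)C+\Gamma\Big).$$

### 5.2 Regret Analysis of CascadeSAC

The key step relates the outcome of halving to the hiding index. Let $D=\lceil\log_2L\rceil$.

**Lemma 5.** *Let $w_K\le1/2$ and $\alpha\le1/(32KD)$. Suppose that in each survey of a level, with pool $P$, all families of disjoint inverted pairs satisfy $\sum(w_j-w_e)\le\alpha|P|$. Then the ranking $\sigma$ produced by that level satisfies*
$$\phi(\sigma)\le c\,(Q+1/L)+cH\alpha\log L\cdot\mathbb 1\{204\,\alpha L\log L>1\}.$$

**Theorem 6.** *Let $w_K\le1/2$. For every $\epsilon\in(0,1]$ and every unknown $C\le B$, CascadeSAC has regret at most*
$$(1+\epsilon)c^*\beta+O_\epsilon\Big(\big((1+LQ)B+HC+L^4z\big)\log^5L+\Gamma\Big).$$

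### 5.3 Lower Bounds

The cost of searching applies to every algorithm.

**Theorem 7.** *Let $w_K\le1/2$, $H\ge2^{14}(1+LQ)$, $C\ge1$ and $T\ge LC$. For every algorithm, even one that knows $C$ and the multiset of attraction probabilities, some relabeling of $w$ and some attacker with budget $C$ give $\mathbb ER(T)\ge HC/2^{12}$.*

The cost of testing is paid even when no attack occurs. Let $L_0=|\{e:\Delta_e>0\}|$. For each such $e$, let $w^e$ be $w$ with $w_e$ raised to $w_K+g/2$.

**Theorem 8.** *For every $w$, every $B\ge1$ and every algorithm, at least one of the following holds.*

- *On $w$ without corruption, $\mathbb ER(T)\ge L_0QB/32$.*
- *On some $w^e$, an attacker with budget $B$ forces $\mathbb ER(T)\ge QgT/4-B$.*

### 5.4 Discussions

Assume $L\ge2K$ and $w_K>w_{K+1}$. Call an algorithm *$B$-tolerant* if its expected regret is $o(T)$ on every instance under every attack with budget $B=o(T)$. By Theorem 8, such an algorithm pays $\Omega(LQB)$ for large $T$.

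- **Known Corruption Level Case.** Theorem 4 replaces the term $LC$ of Ghaffari et al. (2025) by $(LQ+L/K)C$. The logarithmic term also improves on theirs: (1) and $\mathrm{kl}(x,y)\ge(y-x)^2/(2y)$ for $x<y$ give $c^*\le\frac2K\sum_{e>K}1/\Delta_e$. Among $C$-tolerant algorithms, the corruption term is optimal up to a constant on every instance with $Q\ge1/K$.

  It is also tight for every value of $Q\in(0,1)$. Take $w_2=\dots=w_K$ tiny, $w_{K+1}=0$, and $w_1$ to give the desired $Q$. Then $H\ge L/(3K)$. Theorems 7 and 8 give $\Omega((LQ+L/K)C)$, except possibly when $L/K$ is bounded and $Q\le1/4$. In that case, reporting $C$ initial misses under a random relabeling already costs $\Omega(C)$.

- **Agnostic Corruption Level Case.** Let $w_K\le1/2$. By Theorems 7 and 8, every $B$-tolerant algorithm pays $\Omega(LQB+HC)-O(C)$ for some relabeling of $w$ and some attack with budget $C$. Theorem 6 matches this on each instance, up to a factor $\log^5L$ and an additive $B\log^5L$. Setting $B=C$ gives the same conclusion for a known level.

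  The gain can be large. Suppose that the best $M\ge2K$ items have attraction in $[1/4,1/2]$ and $K\ge1+4\log L$. Then $LQ\le1$ and $H\le1+8L/(KM)$. For $M=\Omega(L)$ and $B=C$, the cost is $O(C\log^5L)$ instead of $LC$.

- **Necessity of a Cap.** Suppose that an algorithm has polylogarithmic regret without corruption. Theorem 8, with a larger polylogarithmic $B$, gives an attack that causes linear regret. Hence the cap-free bounds stated by Xie et al. (2025, Theorem 4) and Ghaffari et al. (2025) cannot hold against the attacker of Section 3. The proof of Xie et al. treats the corruption as fixed before the agent's random choice. This obstruction is the cascade form of the one in He et al. (2022).

## 6 Conclusion

Against an attacker who sees the list, the cost of corruption in cascading bandits splits into a testing term governed by $LQ$ and a searching term governed by $H$. Both can be far below $L$. The bound in terms of $L$, $K$ and $Q$ is tight up to constants. The bound for individual instances leaves a polylogarithmic gap, assumes $w_K\le1/2$, and has a start-up term polynomial in $L$. Removing these three limitations remains open.

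# Appendix

The thread or the probed item is chosen before the round's randomness is drawn. Hence the true outcomes of one thread are i.i.d., and so are the true first-position bits of one item in Probe. If screening is unfinished at time $T$, we let it continue without corruption, which only adds misses.

Let $X_k\in[0,1]$ be i.i.d. with mean $p$, and let $\gamma\in(0,1]$. Since $\mathbb E\mathrm e^{\pm\gamma X_k}\le\exp((\pm\gamma+\gamma^2)p)$, Ville's inequality gives, with probability at least $1-2\mathrm e^{-x}$,
$$\Big|\sum_{k\le n}X_k-np\Big|\le\gamma np+x/\gamma\quad\text{for all }n.\tag{2}$$
We also use
$$1-w_e\le(1-w_j)\exp\big(4(w_j-w_e)_+\big)\quad\text{whenever }w_j\le3/4.\tag{3}$$

## A Proof of Lemma 1

A reported miss of thread $s$ adds $s$ examinations, so that thread has at most $4N/s+1$ reported misses. The counts of any two threads differ by at most one. This proves the first claim.

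Fix a thread $s$, and let $\tau$ be its number of rounds. Let $\bar s$ be its mean number of true examinations per round in the first $s$ positions, and let $\lambda$ be its miss probability. Apply (2) to:

- the clicks of each item in those positions, with parameter $\gamma$;
- the examinations divided by $s$, with parameter $1/2$;
- the misses, with parameter $1$.

Over all threads, the failure probability is at most $4L^2\mathrm e^{-x}$. True and reported examination totals differ by at most $KC$, and $N\ge K(C+x)$. Therefore $\tau\bar s\le14N$ for every thread, and $\tau\bar s\ge N$ for the thread that stops the survey.

**(a)** In a uniformly random permutation of $P$, let $h(k)$ be the probability that a given item is among the first $s$ and precedes $k$ other given items. Then $h(k)/2\le h(k+1)\le h(k)$. Indeed, if the event holds for $k$ and a further item precedes the given one, swapping these two maps the permutation injectively into the event for $k+1$.

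For distinct $j,e\in P$, let $M$ be the number of attractive items in $P\setminus\{j,e\}$. Put $h_{je}=\mathbb Eh(M)$ and $h'_{je}=\mathbb Eh(M+1)$. Item $j$ is examined in the first $s$ positions with probability
$$q_j=(1-w_e)h_{je}+w_eh'_{je}\in[h_{je}/2,\,h_{je}].$$
Thus any two of the $q_i$ are within a factor of two. They sum to $\bar s$, so $h_{je}\ge\bar s/(2|P|)$. The click probabilities $p_i=w_iq_i$ satisfy
$$p_j-p_e=(w_j-w_e)h_{je},\qquad p_j\le w_jh_{je}.$$

Let $c_i$ be the absolute change that corruption makes to the click count of $i$, so that $\sum_ic_i\le2C$. For an inverted pair of the output,
$$\tau(p_j-p_e)\le2\gamma\tau p_j+2x/\gamma+c_j+c_e.$$
Divide by $\tau h_{je}\ge N/(2|P|)$ and sum over the pairs.

**(b)** Condition on the sampled set $X$. An item of $X$ is examined if it precedes all other attractive items of $X$. By Jensen's inequality, the mean number of examinations in $X$ is at least $s/(1+w(X))$.

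The list contains $X$ and $\sigma[K-s]$. Its miss probability is therefore at most $\min\{y,\mathrm e^{-w(X)}\}$, where $y=\ell(\sigma[K-s])$. Considering $w(X)\le\log L$ and $w(X)>\log L$ separately gives
$$(1+w(X))\min\{y,\mathrm e^{-w(X)}\}\le(1+\log L)(y+1/L).$$
Averaging over $X$ yields $\lambda\le\bar s(1+\log L)(y+1/L)/s$.

Thread $s$ has at most $2\tau\lambda+x+C$ reported misses. Hence the survey has at most $|\mathcal S|(2\tau\lambda+x+C+1)+C$ true misses. The bound $\tau\bar s\le14N$ completes the proof. ∎

## B Proof of Lemma 2

Pair the items of $J=[K-1]\setminus S$ with those of $S\setminus[K-1]$. These pairs are inverted.

Suppose that some $j\in J$ has $w_j>3/4$. By accuracy, every $i\in S$ has $w_i\ge\frac78\cdot\frac34-\frac18>\frac12$. Since $S$ contains an item outside $[K-1]$, we get $w_K>1/2$. Then $\ell(S)\le\ell(S\setminus\{e\})\le2^{2-K}\le2/K\le2\rho$.

Otherwise all paired items have attraction at most $3/4$, so $\ell(S\setminus\{e\})\le4\ell(S)$. If $w(J)\le1/\gamma_0$, accuracy and (3) give $\ell(S)\le\mathrm e^{9/2}Q$. If $w(J)>1/\gamma_0$, then $w(S)\ge\frac78w(J)-\frac18\ge\log L$, so $\ell(S)\le1/L$. ∎

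## C Proof of Lemma 3

Set $a=\epsilon/12$, $\eta=a^2/2$ and $\gamma_1=\eta g/(16w_K)$.

**Step 1: Concentration.** Let $\zeta(n)=2(Z+2\log n)/n$. Here $Z\ge2$ is the least number with the following property. For all $i$, all $n$ and both $\gamma\in\{\gamma_0/2,\gamma_1\}$, the mean of the first $n$ true bits of $i$, and the mean of the last $\lceil n/2\rceil$ of these, are within $\gamma w_i+\zeta(n)/\gamma$ of $w_i$. A union bound with (2) gives the stated tail of $Z$. The function $\zeta$ is decreasing.

We use Theorem 10 of Garivier and Cappé (2011), with sampling stopped at the first violation. For running means $\bar X_n$ of i.i.d. Bernoulli$(p)$ variables and $\beta>1$, it gives
$$\Pr\big(\exists n\le T:\ n\,d(\bar X_n,p)>\beta\big)\le\mathrm e\lceil\beta\log T\rceil\mathrm e^{-\beta}.$$
For our $\beta$, the right side is at most $\delta/K$. Assume from now on that no item of $[K]$ has such a violation. Since $V_j+B$ is at least the true sum, every inactive $j\le K$ then satisfies $w_j<\theta$.

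**Step 2: The total effect of corruption.** Let $n_t$ be the number of records of the probed item before round $t$. Each value of $n_t$ occurs at most $L$ times, and active items have $N_i\ge n_t$. Let $\chi_i$ be the absolute change that corruption makes to $\hat w_i$ at round $t$, and put $\kappa_t=\sum_{i\text{ active}}\chi_i$.

A corrupted $k$-th record of item $i$ has weight at most $2/k$ in $\hat w_i$, and it is used only while $N_i<2k$. It therefore contributes to $\kappa_t$ only in rounds with $n_t<2k$. There are at most $2kL$ such rounds, so
$$\sum_t\kappa_t\le4LC.\tag{4}$$
Also $\kappa_t\le2C/n_0\le1/16$.

**Step 3: Ranking errors.** Let $(j,e)$ be inverted, with $j\le K$ and $e$ a leader. If $j$ is active, then $\hat w_e\ge\hat w_j$. If not, then $\hat w_e\ge\theta>w_j$, and we set $\chi_j=0$. For both values of $\gamma$, it follows that
$$w_j-w_e\le\gamma(w_j+w_e)+2\zeta(n_t)/\gamma+\chi_j+\chi_e.\tag{5}$$
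If $Z\le z$, the choice of $n_0$ gives $\zeta(n_t)\le\gamma_0/(64K)$. Then (5) with $\gamma=\gamma_0/2$ shows that the current ranking is accurate.

Let $\xi_t=4\zeta(n_t)/\gamma_1$ if this exceeds $\eta g/4$, and $\xi_t=0$ otherwise. Put $\omega_t=\xi_t+2\kappa_t$. Since $\xi_t>0$ requires $\log n_t=O(Z+\log(1/(\eta g)))$,
$$\sum_t\xi_t=O_\epsilon\Big(\frac{Lw_K}g\Big(Z+\log\frac1g\Big)^2\Big).\tag{6}$$
For pairs as above with $w_e\le w_K$, inequality (5) with $\gamma=\gamma_1$ gives
$$w_j-w_e\le\eta g/2+\xi_t+2(\chi_j+\chi_e)\le\eta g/2+\omega_t.\tag{7}$$
Some item of $[K]$ is ranked $K$-th or lower. The same two cases applied to it give
$$\theta\ge w_K-\eta g/2-\omega_t.\tag{8}$$

**Step 4: The regret of a round.** Write $A_t=S\cup\{b\}$, where $S$ consists of the first $K-1$ leaders. Then
$$r_t=Q(w_K-w_b)+(1-w_b)(\ell(S)-Q).\tag{9}$$
If $\Delta_b>0$, let $g_b=\min\{\Delta_b,1-w_K\}\ge g$. Call the round *necessary* if $\Delta_b>0$ and $\omega_t\le\eta g_b/2$.

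*Case $\omega_t>\eta g/2$.* Pair $[K-1]\setminus S$ with $S\setminus[K-1]$. At most one pair has $e=K$. Every other pair has difference zero or at least $g$, so by (7) its difference is at most $2\xi_t+4(\chi_j+\chi_e)$. Telescoping, with Lemma 2 when $Z\le z$, gives
$$\ell(S)-Q\le\sum(w_j-w_e)\,\ell(S\setminus\{e\})\le c\bar\rho(K\xi_t+\kappa_t).$$
If the round is not necessary, the first term of (9) is nonpositive or at most $(Q\Delta_b/g_b)\cdot2\omega_t/\eta$. Here $Q\Delta_b/g_b\le2\rho$. Indeed, $g_b=\Delta_b$ if $w_K\le1/2$, and otherwise $Q/(1-w_K)\le2^{2-K}\le2/K$.

*Case $\omega_t\le\eta g/2$.* By (7), the leaders form an optimal set, and the $K$-th leader $k$ has $w_K\le w_k\le w_K+\eta g$. If $\Delta_b=0$, then either $b=k$, or $w_b=w_K=w_{K+1}$. In the latter case, the definition of $g$ forces $w_k=w_K$. Either way $r_t=0$.

If $\Delta_b>0$, the round is necessary. The second term of (9) then equals
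$$Q(1-w_K+\Delta_b)\frac{w_k-w_K}{1-w_k}\le4\eta Q\Delta_b.$$

In both cases,
$$r_t\le(1+4\eta)Q\Delta_b\,\mathbb 1\{t\text{ is necessary}\}+c\bar\rho(K\xi_t+\kappa_t)/\eta.\tag{10}$$

**Step 5: Counting necessary rounds.** In a necessary round, (7) shows that $b$ is not a leader. Hence $b$ is the probed item and passes the KL test. By (8), $\theta\ge w_K-\eta g_b$. The mean of the true bits of $b$ is at most $w_b+\gamma_1w_b+\zeta(n_t)/\gamma_1\le w_b+\eta\Delta_b/4$. If $n_t\ge4B/(\eta\Delta_b)$, the test therefore implies
$$n_t\,\mathrm{kl}(w_b+\eta\Delta_b,\ w_K-\eta g_b)\le\beta.$$

We claim that this divergence is at least $(1-a)^5\mathrm{kl}(w_b,w_K)$. Write $x=w_b$, $y=w_K$ and $y'=y-\eta g_b$. We have $\mathrm{kl}(x,y)=\int_x^yF(p)\,dp$, where $F(p)=\frac{p-x}{p(1-p)}$ is nondecreasing.

The increasing affine map $p\mapsto p'$ from $[x,y]$ onto $[x,y']$ has slope at least $1-a$. It satisfies $p'\le p$ and $1-p'\le(1+a)(1-p)$. Hence $\mathrm{kl}(x,y')\ge(1-a)^3\mathrm{kl}(x,y)$.

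Next, the upper $1-a$ fraction of $[x,y']$ carries at least a $1-a$ fraction of the integral. On that part, $p-x-\eta\Delta_b\ge(1-a)(p-x)$. This proves the claim.

Thus item $b$ has at most
$$\frac{\beta}{(1-a)^5\,\mathrm{kl}(w_b,w_K)}+\frac{4B}{\eta\Delta_b}$$
necessary rounds. Sum (10), using (4), (6) and $(1+4\eta)(1-a)^{-5}\le1+\epsilon$. ∎

## D Proof of Theorem 4

The regret of the survey is at most its number of true misses. By Lemma 1, this is at most $4Ln_0/K+2+C=O(LC/K+\Gamma)$.

Apply Lemma 1(a) with $x=z$ and $\gamma=\gamma_0/2$. Since $n_0\ge32(C+2Kz/\gamma_0)$, the output $\sigma$ is accurate with probability at least $1-\delta_0/5$. Every initial probe displays $\sigma[K-1]$, so by Lemma 2 these rounds have total pseudo-regret at most $c\rho Ln_0$.

By (1), $\rho Kw_K\le2$ and $\rho K\le2/g$. Together with Lemma 3, when $Z\le z$, the pseudo-regret of all of Probe is at most
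$$(1+\epsilon)c^*\beta+O_\epsilon(\rho LB+\Gamma).\tag{11}$$
With $B=C$ and $\rho\le Q+1/K$, this has the required form. It remains to derive the two guarantees.

*High probability.* Let $w_K>w_{K+1}$, and let $X_t\in[-1,1]$ be the realized regret of a round of Probe. If $A_t=[K]$ as a set, then $X_t=0$. Otherwise $r_t\ge g\,\ell(A_t)$, so the conditional second moment of $X_t$ is at most $2\ell(A_t)\le2r_t/g$. Ville's inequality, with exponential parameter $\epsilon g/2$, gives
$$\sum X_t\le(1+\epsilon)\sum r_t+\frac{2z}{\epsilon g}$$
with probability at least $1-\mathrm e^{-z}$. The failure probabilities sum to at most $\delta+\delta_0/2$. Rescaling $\epsilon$ gives the claim.

*Expectation.* Let $\delta=1/T$ and $\delta_0=1/L$. The failure event of Lemma 3 contributes at most $1$. An inaccurate survey affects only our bound on the $Ln_0$ initial probes, and contributes at most $n_0$. By the tail bound on $Z$, the event $Z>z$ contributes $O_\epsilon(B+\Gamma)$ beyond the leading term. ∎

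## E Proof of Lemma 5

Let $F$ be the last pool, so $K\le|F|<2K$. At a halving step, let $P'$ be the retained half of $P$, and let $G$ be the truly best $|P'|$ items of $P$. Pair $G\setminus P'$ with $P'\setminus G$. These pairs are inverted.

Let $\mu$ be the maximum of $\min_{i\in G}w_i$ over the halving steps, with $\mu=0$ if there are none. Since $|G|\ge K$, we have $\mu\le w_K\le1/2$.

**Step 1: Survivors are not far below $\mu$.** Consider the average of $(\mu-w_i)_+$ over a set. At the step attaining $\mu$, it is zero on $G$. At every step, it is no larger on $G$ than on $P$, and at most $2\alpha$ larger on $P'$ than on $G$. Therefore
$$\sum_{i\in F}(\mu-w_i)_+\le2K\cdot2\alpha D\le1/8.\tag{12}$$

**Step 2: From $\sigma$ to $F$.** Let $s$ be the smallest minimizer in the definition of $\phi(F)$. The $(K-s+1)$-th best item of $F$ has attraction at most $1/2$. For $s=1$ this follows from $w_K\le1/2$. For $s\ge2$, a larger attraction would make $s-1$ at least as good.

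The best $K-s$ items of $F$ differ from $\sigma[K-s]$ by inverted pairs of total difference at most $2K\alpha\le1/16$. In these pairs $w_e\le1/2$, and so $w_j\le3/4$. By (3), $\phi(\sigma)\le c\,\phi(F)$.

If $\mu>(2\log L)/K$, then by (12) any $K-1$ items of $F$ have total attraction at least $\log L-1/8$. Then $\phi(F)\le2/L$ and the lemma follows. Assume from now on that $\mu\le(2\log L)/K$.

**Step 3: The lost items have small total attraction.** Let $J$ be the set of discarded items with $w_i>\mu+1/(8K)$. When such an item is discarded, it belongs to $G\setminus P'$, and its partner has attraction at most $\mu$. The pool sizes sum to at most $3L$, so $\sum_{i\in J}(w_i-\mu)\le3\alpha L$. Hence
$$w(J)\le3\alpha L(1+8K\mu)\le51\,\alpha L\log L.\tag{13}$$

For $k<K$, take the best $k$ items of $[L]\setminus J$, and replace those outside $F$ by unused items of $F$. Each replaced item has attraction at most $\mu+1/(8K)\le3/4$. By (12), the decreases in attraction sum to at most $1/4$. Thus (3) gives $\phi(F)\le c\,\phi([L]\setminus J)$.

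**Step 4: Losing the best items is the worst case.** If $w(J)\le1/4$, then $\phi([L]\setminus J)\le\ell([K-1]\setminus J)\le4Q/3$, and we are done.

Otherwise, let $j$ be the least index with $W_j\ge w(J)$, so $W_j\le w(J)+1$. Pad the instance with items of attraction zero. For every $k$, the best $k$ items outside $J$ have total attraction at least $w_{j+1}+\dots+w_{j+k}$. To see this, consider $[j+k]\setminus J$. If it has at least $k$ items, the comparison holds term by term. If it has fewer, its total attraction is still at least $W_{j+k}-W_j$.

We now use the Tomić–Weyl inequality: if the partial sums of one nonincreasing sequence dominate those of another, the same is true after applying an increasing convex function to each term. With the function $-\log(1-x)$, it gives
$$\phi([L]\setminus J)\le\phi_j\le\frac{H(2+w(J))}L\le\frac{9Hw(J)}L.$$
By (13), the right side is at most $cH\alpha\log L$, and $w(J)>1/4$ requires $204\,\alpha L\log L>1$. ∎

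## F Proof of Theorem 6

The last survey and Probe are analyzed exactly as in Appendix D. This gives (11) with $\rho=Q+1/L$. It remains to count the true misses during screening.

Let $x$ be $z$ plus the logarithm of the total number of surveys. Put
$$\gamma=\frac1{256L^2},\qquad C'=4\Big(C+\frac{Lx}\gamma\Big),\qquad N_1=64KDC'.$$
With probability at least $1-\delta_0/5$, Lemma 1 holds with these parameters for all surveys of size at least $N_1$. Every level $N\ge N_1$ then satisfies the hypothesis of Lemma 5 with $\alpha=\gamma+C'/N$.

Surveys of size below $2N_1$ have $O(C'\log^3L)$ true misses in total. This follows from the first claim of Lemma 1, since $\max\mathcal S>K/2$, $|\mathcal S|=O(\log L)$, and a level has at most $D+1$ surveys.

Every other survey has size at most $2N$ and uses the ranking $\sigma$ of a level $N\ge N_1$. Rounding $s$ down to a power of two changes $\ell(\sigma[K-s])/s$ upward by a factor of at most two. By Lemma 1(b), the survey has at most
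$$c\,N\log^2L\,\big(\phi(\sigma)+1/L\big)+c\,C'\log L$$
true misses.

Since $204\,\gamma L\log L<1/2$, the indicator in Lemma 5 can be nonzero only if $\alpha\le2C'/N$ and $N<408\,C'L\log L$. Only $O(\log L)$ levels lie between $N_1$ and this threshold. For each of them, the cost of a survey is
$$O\big(N(Q+1/L)\log^2L+(1+H)C'\log^3L\big).$$
Above the threshold, $C'\le N/L$, and only the first term remains. Summing over surveys and levels bounds the screening misses by
$$O\big((1+LQ)n_0\log^3L+(1+H)C'\log^5L\big).$$

We have $H\le L$ and $x=O(z+\log(B+2))$. Also $L^4\log(B+2)\le B+2+L^4\log L^4$. Hence $(1+H)C'=O(HC+B+L^4z)$, which gives the high-probability bound.

For the expectation, note that screening always ends within $O(Ln_0\log^2L)$ rounds, since each round reports at least one examination. With $\delta_0=1/L$, its failure events contribute $O(n_0\log^2L)$. ∎

## G Proof of Theorem 7

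Let $c_0=2^{14}$, and let $j_0$ be the smallest maximizer in the definition of $H$. Since $L\phi_0\le LQ<H$, we have $j_0\ge1$, and minimality gives $w_{j_0}>0$. Since $\phi_{j_0}\le1/K$, we also have $K(1+W_{j_0})\le L/c_0$.

Put $j=\min\{j_0,\lfloor L/16\rfloor\}$ and $W=W_j$. If $j<j_0$, then $w_{j+1}\le16/(c_0K)$, so $\phi_j\ge1/(2K)\ge\phi_{j_0}/2$. In either case,
$$\frac{L\phi_j}{1+W}\ge\frac H2,\qquad K(1+W)\le\frac L{c_0}.\tag{14}$$

**Step 1: A random relabeling.** We hide the best $j$ items so that no label is expensive for the attacker on average. Let $\lambda=4w_j/L$. As in Riesz's rising sun lemma, let $m$ maximize $w_i+\lambda i$ over $j\le i\le L$. Comparing with $i=L$ gives $m\ge3L/4$. Moreover, $w_i-w_m\le\lambda(m-i)$ for $j\le i\le m$.

Let $p$ be the largest integer with $2^pj\le L/2$. For $1\le r\le p$, define
$$I_r=\{i:\ (2^{r-1}-1)j\le m-i<(2^r-1)j\}.$$
These sets are disjoint, and their elements exceed $L/4$. They satisfy $|I_r|=2^{r-1}j$ and $|I_p|>L/8$. For $i\in I_r$, we have $0\le w_i-w_m\le2^{r+2}W/L$.

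Let $J_0=[j]$, and let $J_r$ be a uniformly random $j$-subset of $I_r$. Define a relabeling $v$ of $w$ as follows. For $r<p$, the labels in $J_r$ receive the values of $J_{r+1}$. The labels in $J_p$ receive $w_1,\dots,w_j$ in random order. All other labels keep their values.

Define a deterministic instance $u$ by $u_i=w_m$ for $i\le j$, and $u_i=w_i$ otherwise. Then $v\ge u$ coordinatewise, and
$$\mathbb E[v_i-u_i]\le16W/L\quad\text{for all }i.\tag{15}$$
Indeed, the expectation is at most $8W/L$ on $J_0$ and on $I_p$. On $I_r$ with $r<p$, it is at most $2^{1-r}\cdot2^{r+3}W/L$.

Write $\ell_u$ and $\ell_v$ for miss probabilities in the two instances. Any label with $v_i\ne u_i$ has $u_i\le w_K\le1/2$. By (14) and (15), every fixed list $A$ satisfies
$$\mathbb E\,\ell_v(A)\ge(1-32KW/L)\,\ell_u(A)\ge\tfrac78\ell_u(A).\tag{16}$$

**Step 2: Examinations require misses.** The best $K$ values of $u$ are $w_{j+1},\dots,w_{j+K}$. Let $y_s=\prod_{i=1}^{K-s}(1-w_{j+i})^{-1}$ for $0\le s\le K$. The mean number of examinations of $A=(a_1,\dots,a_K)$ under $u$ is
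$$\sum_{k=1}^K\ell_u(\{a_1,\dots,a_{k-1}\})\le\ell_u(A)\sum_{s=0}^{K-1}y_s.$$
The ratios $y_{s+1}/y_s=1-w_{j+K-s}$ are nonincreasing, and the first is at least $1/2$. Let $s_0\ge1$ be the largest $s$ with $y_s\ge y_0/2$. The sequence at least halves every $s_0+1$ steps, so
$$\sum_sy_s\le2(s_0+1)y_0\le8s_0y_{s_0}\le8/\phi_j.\tag{17}$$
Also, every list has $\ell_u(A)\ge\phi_j/2\ge H/(4L)\ge8\ell([K])$.

**Step 3: The attack.** First ignore the budget. Under $v$, the attacker keeps each attraction of label $i$ independently with probability $u_i/v_i$, and reports the first remaining click. The feedback then has the law of the uncorrupted instance $u$. In particular, the sequence of lists is independent of $v$.

A round needs corruption only when its true first click is erased. Given $v$ and the list, this has probability at most
$$\sum_k\ell_u(\{a_1,\dots,a_{k-1}\})(v_{a_k}-u_{a_k}).$$
By (14), (15) and (17), the average of this over $v$ is at most $256\,\ell_u(A)/H$.

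Let $M=HC/2^{11}\ge8$, and let $\tau$ be the last round with $\sum_{t\le\tau}\ell_u(A_t)\le M$. The event $\{t\le\tau\}$ is determined by $A_1,\dots,A_t$. We have $\tau\le4LM/H<T$, so the sum is at least $M-1\ge7M/8$.

The expected number of corruptions up to $\tau$ is at most $256M/H=C/8$. It therefore exceeds $C$ with probability at most $1/8$. The pseudo-regret up to $\tau$ lies in $[0,M]$, and by (16) its mean is at least $(\frac78-\frac18)\frac78M$.

An attacker who stops on reaching the budget thus causes expected regret at least $\frac{21}{32}M-\frac18M\ge M/2$. This is an average over $v$, so some relabeling attains it. ∎

## H Proof of Theorem 8

The claim is trivial if $Q=0$, so assume $Q>0$. Let $M_e$ be the number of examinations of item $e$. Replacing the suboptimal items of a list one at a time shows that $r_t\ge Q\sum_{e\in A_t}\Delta_e$. If the first alternative fails, some $e$ with $\Delta_e>0$ therefore has $\mathbb EM_e\le B/(32\Delta_e)$ on uncorrupted $w$. For $n=B/(8\Delta_e)$, Markov's inequality gives $\Pr(M_e\le n)\ge3/4$.

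On $w^e$, let the attacker keep each click on $e$ with probability $w_e/(w_K+g/2)$, and otherwise report the next attractive position. With an unlimited budget, this reproduces the feedback of $w$. Each examination of $e$ costs at most $2\Delta_e$ in expectation. The first $\lfloor n\rfloor$ examinations therefore cost more than $B$ with probability at most $1/4$. With budget $B$, we still have $\Pr(M_e\le n)\ge1/2$.

Whenever $e$ is displayed, it is examined with probability at least $Q$. The expected number of its displays up to examination number $\lfloor n\rfloor+1$ is thus at most $(n+1)/Q$. Hence the expected number of rounds without $e$ is at least $T/2-(n+1)/Q$. Each has pseudo-regret at least $Qg/2$ on $w^e$. Since $g\le\Delta_e$,
$$\mathbb ER(T)\ge\frac{QgT}4-\frac{g(n+1)}2\ge\frac{QgT}4-B.\qquad∎$$
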